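# RANDOM SERIAL RELAXATION FOR SYSTEMS OF MIXED VARIATIONAL INEQUALITIES: SHARP CONDITIONS BEYOND DIAGONAL DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system of $N$ mixed variational inequalities in Hilbert spaces, with a monotone coupling map and $\mu$-strongly convex, possibly nondifferentiable terms. The matrix of partial Lipschitz constants of the coupling has all entries at most $\beta$, and row and column sums at most $L$, where $L\geqslant\mu$. We prove that solving one uniformly random inequality at a time converges linearly in mean square whenever $\beta^2L^3\leqslant c\mu^5$. Both $c$ and the rate per $N$ steps are absolute constants. The condition is sharp up to a constant: if $L\geqslant C\mu$ and $\beta^2L^3\geqslant C\mu^5$, no rate per $N$ steps holds uniformly in $N$. If the coupling is affine, or if the convex terms equal $\frac\mu2\|\cdot\|^2$, the sharp condition is $\beta L\leqslant c\mu^2$. Parallel and cyclic updating can diverge at $L=3\pi\mu/2$, however small $\beta$ is.

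*Mathematics subject classification (2020):* 49J40, 47J20, 47H05, 65K15, 91A26.

*Keywords and phrases:* system of mixed variational inequalities, auxiliary problem, serial algorithm, best response, convergence analysis.

## 1. Introduction

In 1985, Pang [15] modeled traffic, spatial and Nash equilibria as variational inequalities over product sets and studied two decomposition methods. The parallel method solves all component inequalities at once, each with the other variables frozen. The serial method solves them one after another; for a game it is the best-response process. Ceng and Yao [5] analyzed a parallel scheme for systems of mixed variational-like inequalities, based on auxiliary problems in the spirit of Cohen [6]. Their proof is a contraction argument and needs diagonal dominance. For the kernel $\eta_i(u,v)=u-v$, the $i$th strong monotonicity constant must exceed the sum $\sum_{j\ne i}\beta_{ji}$ of the cross Lipschitz constants. Contraction or dominance is also assumed in later work on randomized and asynchronous updating, see Lei et al. [13] and Wang et al. [18].

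Monotonicity gives a unique solution with no restriction on the total coupling, so one would like to know whether it also makes the serial method converge. For gradient maps there is a potential, and the theory of coordinate descent applies [14]. Without a potential, Fukushima [9] and Hofbauer and Sandholm [11] showed that gap functions decrease along response directions of smooth monotone maps. These are infinitesimal statements. Large-population limits [3] transfer them to finitely many agents only approximately, and even continuous-time best response can cycle in general strongly monotone games [7]. Block methods with extrapolation and small steps do converge for monotone maps, see Kotsalis, Lan and Li [12], Song and Diakonikolas [16] and Diakonikolas [8]. When $\beta_{ij}=L/N$ and the strong convexity constant is $\mu$, their worst-case bounds are of order at least $NL/\mu$ component evaluations per constant reduction of the error.

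In this paper, we determine how far beyond diagonal dominance the serial method itself works when the order is random. Let $\beta$ bound each constant $\beta_{ij}$, the diagonal included, and let $L\geqslant\mu$ bound the row and column sums. We prove linear convergence to the exact solution, with $O(N)$ steps per constant reduction of the error bound, under the condition
$$\beta^2L^3\leqslant c\mu^5. \tag{1.1}$$
Neither a potential nor differentiability is assumed. When $\beta_{ij}=L/N$, the total coupling may therefore exceed the dominance threshold by a factor of order $N^{2/5}$. If the coupling is affine, or if the convex terms equal $\frac\mu2\|\cdot\|^2$, the weaker condition $\beta L\leqslant c\mu^2$ suffices. Under-relaxation extends both results to arbitrary $\beta$.

We then show that, up to constants, both conditions are necessary for a rate uniform in $N$. Thus a nonlinear coupling and a constraint together create an obstruction that neither creates alone. To our knowledge, neither (1.1) nor this obstruction has appeared before.

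The proofs use four known ideas: the gap function argument of [9, 11], the transportation formula for enlargements of monotone operators [4], the semigroup formula for covariances [1], and the coupling proof of propagation of chaos [17]. The main new step shows that, over a short time, the values of the coupling map stay close to a line segment, up to an error controlled by the dissipation.

## 2. Formulations and preliminaries

Let $I=\{1,\dots,N\}$, let $H_i$ $(i\in I)$ be real Hilbert spaces, and let $H=\prod_iH_i$. We use the norms
$$\|x\|=\Big(\sum_i\|x_i\|^2\Big)^{1/2},\qquad \|x\|_1=\sum_i\|x_i\|,\qquad \|x\|_\infty=\max_i\|x_i\|.$$
The vector $x^{(i)}$ has $i$th component $x_i$ and all other components zero. For square-integrable random vectors, we put
$$\|Y\|_{\mathbb E}=(\mathbb E\|Y\|^2)^{1/2},\qquad \operatorname{Cov}(Y,Z)=\mathbb E\langle Y,Z\rangle-\langle\mathbb EY,\mathbb EZ\rangle,\qquad \operatorname{Var}Y=\operatorname{Cov}(Y,Y).$$
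The letters $c,C$ denote positive absolute constants, which may change from line to line.

Given $F=(F_i):H\to H$ and $\varphi_i:H_i\to\mathbb R\cup\{+\infty\}$, put $\varphi(x)=\sum_i\varphi_i(x_i)$. The *system of mixed variational inequalities* is to find $x\in\operatorname{dom}\varphi$ such that
$$\langle F_i(x),w_i-x_i\rangle+\varphi_i(w_i)-\varphi_i(x_i)\geqslant0,\quad\forall w_i\in H_i,\ i\in I. \tag{2.1}$$
Convex constraints on $x_i$ are included in $\varphi_i$.

ASSUMPTION 2.1. There are constants $\beta>0$ and $L\geqslant\mu>0$ such that:

(i) each $\varphi_i$ is proper and lower semicontinuous, and $\varphi_i-\frac\mu2\|\cdot\|^2$ is convex;

(ii) $\langle F(x)-F(x'),x-x'\rangle\geqslant0$ for all $x,x'\in H$;

(iii) there is a matrix $(\beta_{ij})$, with entries in $[0,\beta]$ and row and column sums at most $L$, such that
$$\|F_i(x)-F_i(x')\|\leqslant\sum_{j\in I}\beta_{ij}\|x_j-x_j'\|,\quad\forall x,x'\in H,\ i\in I. \tag{2.2}$$

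By (i) and (ii), the system has at most one solution. We call a map $U:H\to H$ *dominated* if it satisfies (2.2). Such a map is $L$-Lipschitz, by the Schur test, and
$$\|U(x)-U(x')\|_1\leqslant L\|x-x'\|_1,\qquad\|U(x)-U(x')\|_\infty\leqslant\beta\|x-x'\|_1. \tag{2.3}$$

DEFINITION 2.1. For $g\in H$, let $B(g)=(B_i(g_i))$ be the minimizer of $\varphi+\langle g,\cdot\rangle$. For $x\in\operatorname{dom}\varphi$, define
$$G(x,g)=\varphi(x)-\varphi(B(g))+\langle g,x-B(g)\rangle,\qquad\Gamma(x)=G(x,F(x)).$$
We call $\Gamma$ the *gap function*. A point $x$ solves (2.1) if and only if $x=B(F(x))$.

Dividing $F$ and $\varphi$ by $\mu$ does not change the system. **In all lemmas and proofs we therefore take $\mu=1$.**

The first lemma collects standard properties of a strongly convex function and its conjugate.

LEMMA 2.1. [2] *Each $B_i$ is nonexpansive. The function $G$ is separable and convex in $x$, and differentiable in $g$ with gradient $x-B(g)$. Moreover, $G(x,g)\geqslant\frac12\|x-B(g)\|^2$ and*
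$$G(x,g')\leqslant G(x,g)+\langle x-B(g),g'-g\rangle+\tfrac12\|g'-g\|^2. \tag{2.4}$$
*In particular, $G(B(g),g')\leqslant\frac12\|g'-g\|^2$.*

The next lemma is a form of the transportation formula [4].

LEMMA 2.2. *For every square-integrable random vector $Y$ in $H$,*
$$\|\mathbb EF(Y)-F(\mathbb EY)\|^2\leqslant4L\operatorname{Cov}(F(Y),Y).$$

*Proof.* Put $a=\mathbb EF(Y)-F(\mathbb EY)$. For $w\in H$, monotonicity and Lipschitz continuity give
$$0\leqslant\mathbb E\langle F(Y)-F(\mathbb EY+w),Y-\mathbb EY-w\rangle\leqslant\operatorname{Cov}(F(Y),Y)-\langle a,w\rangle+L\|w\|^2.$$
Take $w=a/(2L)$. $\square$

## 3. Auxiliary problems and a serial algorithm

Fix a relaxation parameter $\theta\in(0,1]$ and a number $\sigma\in\{0,1\}$. Given $x\in H$, the $i$th *auxiliary problem* is to find $y_i\in\operatorname{dom}\varphi_i$ such that
$$\big\langle F_i\big(x+\sigma\theta(y-x)^{(i)}\big),w_i-y_i\big\rangle+\varphi_i(w_i)-\varphi_i(y_i)\geqslant0,\quad\forall w_i\in H_i. \tag{3.1}$$
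For $\sigma=\theta=1$, this is the $i$th inequality of (2.1) with the other variables frozen. For $\sigma=0$, the solution is $B_i(F_i(x))$, which needs one evaluation of $F_i$. We write $b=\theta\beta$.

LEMMA 3.1. *If $b\leqslant\frac12$, then (3.1) has a unique solution $y_i(x)$. Put $h(x)=y(x)-x$. Then:*

(i) *the map $\frac12y$ is dominated;*

(ii) *$y(x)=B(\hat F(x))$, where $\|\hat F(x)-F(x)\|\leqslant b\|h(x)\|$;*

(iii) *$\|h(x)\|^2\leqslant8\Gamma(x)$ on $\operatorname{dom}\varphi$, and every zero of $h$ solves (2.1).*

*Proof.* Problem (3.1) says that $y_i=B_i(F_i(x+\sigma\theta(y-x)^{(i)}))$. The right side is a $b$-contraction in $y_i$, so there is a unique solution. It satisfies
$$(1-b)\|y_i(x)-y_i(x')\|\leqslant\sum_j\beta_{ij}\|x_j-x_j'\|,$$
which gives (i). For (ii), take $\hat F_i(x)=F_i(x+\sigma\theta h(x)^{(i)})$. By (ii), $\|h(x)\|\leqslant2\|B(F(x))-x\|$, and $h(x)=0$ implies $x=B(F(x))$. Now (iii) follows from Lemma 2.1. $\square$

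ALGORITHM 3.1. Given $x^0\in\operatorname{dom}\var\varphi$, draw $i_0,i_1,\dots$ independently and uniformly from $I$, and set
$$x^{k+1}=x^k+\theta\,h(x^k)^{(i_k)},\quad k=0,1,\dots.$$

For the analysis, we let each index ring at the times of an independent Poisson process of rate $1/\theta$, and update it when it rings. The resulting process is $z_t=x^{K(t)}$, where $K$ is a Poisson process of rate $N/\theta$ independent of $(x^k)$. Its semigroup and generator are
$$P_tU(x)=\mathbb E[U(z_t)\mid z_0=x],\qquad\mathcal LU=\frac1\theta\sum_i\Delta_iU,$$
where $\Delta_iU(x)=U(x+\theta h(x)^{(i)})-U(x)$.

All functions averaged below grow at most geometrically with the number of steps. Hence their expectations are finite and may be differentiated in $t$. We write
$$f_t=F(z_t),\qquad\bar f_t=\mathbb Ef_t,\qquad\bar z_t=\mathbb Ez_t,\qquad\text{so that}\quad\bar z_t'=\mathbb Eh(z_t).$$

For Lipschitz maps $U,V:H\to H$, differentiating $\mathbb E\langle P_{t-r}U(z_r),P_{t-r}V(z_r)\rangle$ in $r$ gives the usual covariance formula
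$$\operatorname{Cov}(U(z_t),V(z_t))=\frac1\theta\int_0^t\mathbb E\sum_i\langle\Delta_iP_{t-r}U(z_r),\Delta_iP_{t-r}V(z_r)\rangle\,dr. \tag{3.2}$$

Now run two copies $z,z'$ with the same clocks. A ring of $i$ increases $\|z_i-z_i'\|$ by at most $\theta\|y_i(z)-y_i(z')\|$. By Lemma 3.1(i), (2.3) and Gronwall's inequality,
$$\mathbb E\|z_t-z_t'\|_1\leqslant e^{2Lt}\|z_0-z_0'\|_1.$$
Put $\epsilon_i=\theta e^{2Lt}\|h_i(x)\|$. Using (2.3) and $\|\cdot\|^2\leqslant\|\cdot\|_1\|\cdot\|_\infty$, we obtain for every dominated $U$
$$\|\Delta_iP_t\mathrm{id}(x)\|_1\leqslant\epsilon_i,\qquad\|\Delta_iP_tU(x)\|_\infty\leqslant\beta\epsilon_i,\qquad\|\Delta_iP_tU(x)\|\leqslant\sqrt{\beta L}\,\epsilon_i. \tag{3.3}$$

LEMMA 3.2. *Let $z_0=x$, $\tau>0$ and $s=L\tau$, and suppose that $b\leqslant s\leqslant1/400$. Put $\Lambda=\sup_{t\leqslant\tau}\|h(z_t)\|_{\mathbb E}$. Then, for $t\leqslant\tau$:*

(i) *$\operatorname{Cov}(f_t,z_t)\leqslant2bt\Lambda^2$ and $\operatorname{Var}f_t\leqslant2bs\Lambda^2$;*

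(ii) *$\|f_t-F(\bar z_t)\|_{\mathbb E}\leqslant\sqrt{10bs}\,\Lambda$ and $\|f_t-F(x)\|_{\mathbb E}\leqslant5s\Lambda$;*

(iii) *$\|\mathbb Eh(z_t)-h(x)\|\leqslant8s\Lambda$ and $(1-10\sqrt s)\Lambda\leqslant\|h(x)\|$.*

*In particular, $\Lambda^2\leqslant32\Gamma(x)$.*

*Proof.* Since $e^{4s}\leqslant2$, formulas (3.2) and (3.3) give (i), and also $\operatorname{Var}z_t\leqslant2t\Lambda^2\leqslant2s\Lambda^2$. By Lemma 2.2,
$$\|f_t-F(\bar z_t)\|_{\mathbb E}^2\leqslant\operatorname{Var}f_t+4L\operatorname{Cov}(f_t,z_t)\leqslant10bs\Lambda^2.$$
Together with $\|\bar z_t-x\|\leqslant\tau\Lambda$, this proves (ii).

By (ii) and Lemma 3.1(ii), $\|y(z_t)-y(x)\|_{\mathbb E}\leqslant(5s+2b)\Lambda\leqslant7s\Lambda$. This gives the first part of (iii), and
$$\|h(z_t)-h(x)\|_{\mathbb E}\leqslant(8s+\sqrt{2s})\Lambda\leqslant10\sqrt s\,\Lambda.$$
Taking the supremum over $t$ gives the second part. The last assertion follows from Lemma 3.1(iii). $\square$

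The following lemma takes us back to discrete time.

LEMMA 3.3. *Suppose that $b\leqslant\frac12$ and $\mathbb E\|h(z_t)\|^2\leqslant Ae^{-t/2}$ for all $t\geqslant0$. Then (2.1) has a unique solution $x^*$, and*
$$\mathbb E\|x^k-x^*\|^2\leqslant36A\Big(1-\frac\theta{4N}\Big)^k.$$

*Proof.* Put $\lambda=N/\theta$, $q=1-1/(4\lambda)$ and $a_j=\mathbb E\|h(x^j)\|^2$. Since $\int_0^\infty e^{t/4}\,\mathbb P(K(t)=j)\,dt=\lambda^{-1}q^{-j-1}$, the hypothesis gives $\sum_jq^{-j}a_j\leqslant4A\lambda$.

The increment $x^{j+1}-x^j$ has conditional mean $h(x^j)/\lambda$ and second moment at most $a_j/\lambda$. Split the increments into their conditional means and martingale differences. For $l>k$, the Cauchy–Schwarz inequality yields
$$\|x^l-x^k\|_{\mathbb E}\leqslant\frac1\lambda\sum_{j\geqslant k}\sqrt{a_j}+\Big(\frac1\lambda\sum_{j\geqslant k}a_j\Big)^{1/2}\leqslant4\sqrt{Aq^k}+2\sqrt{Aq^k}.$$
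Thus $(x^k)$ converges in mean square. Since $h$ is Lipschitz and $a_j\to0$, the limit is almost surely a zero of $h$. It is therefore the unique solution of (2.1). $\square$

## 4. Existence of a unique solution and convergence analysis

We now prove the main result. For $\theta=1$, its hypothesis is (1.1).

THEOREM 4.1. *There are absolute constants $c,C>0$ with the following property. Let Assumption 2.1 hold, let $\sigma\in\{0,1\}$ and $\theta\in(0,1]$, and suppose that*
$$\theta\beta L^{3/2}\leqslant c\mu^{5/2}. \tag{4.1}$$
*Then (2.1) has a unique solution $x^*$, and Algorithm 3.1 satisfies*
$$\mathbb E\|x^k-x^*\|^2\leqslant C\Big(1-\frac\theta{4N}\Big)^k\frac{\Gamma(x^0)}\mu,\quad\forall k\geqslant0. \tag{4.2}$$
*In particular, $x^k\to x^*$ strongly, almost surely.*

*Proof.* Put $s=c_1L^{-1/2}$ and $\tau=s/L$, where the absolute constant $c_1\leqslant1/400$ will be fixed at the end. With $c=c_1^3$, condition (4.1) says that $b\leqslant s^3$. Let $z_0=x\in\operatorname{dom}\varphi$, and take $\Lambda$ from Lemma 3.2. Define the dissipation $D$ and a deterministic segment $p_t$ by
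$$D=\mathbb E\langle f_\tau-F(x),z_\tau-x\rangle\geqslant0,\qquad p_t=\Big(1-\frac t\tau\Big)F(x)+\frac t\tau\bar f_\tau .$$

We first show that $\hat F(z_t)$ is close to $p_t$. Fix $t\leqslant\tau$ and put $a=t/\tau$. Using an independent coin, let $Y$ equal $z_\tau$ with probability $a$, and $x$ otherwise. Then $\mathbb EF(Y)=p_t$ and
$$\operatorname{Cov}(F(Y),Y)=a(1-a)D+a^2\operatorname{Cov}(f_\tau,z_\tau)\leqslant\tfrac14D+2b\tau\Lambda^2.$$
Lemma 2.2 gives
$$\|p_t-F(\mathbb EY)\|\leqslant\sqrt{LD}+\sqrt{8bs}\,\Lambda.$$
By Lemma 3.2(iii), $\|\bar z_r-x-rh(x)\|\leqslant8s\tau\Lambda$ for all $r\leqslant\tau$. Since $\mathbb EY=(1-a)x+a\bar z_\tau$, it follows that
$$\|F(\mathbb EY)-F(\bar z_t)\|\leqslant16s^2\Lambda.$$
Combining these bounds with Lemmas 3.2(ii) and 3.1(ii), and using $b\leqslant s^3$, we obtain
$$\|\hat F(z_t)-p_t\|_{\mathbb E}\leqslant\delta:=\sqrt{LD}+23s^2\Lambda. \tag{4.3}$$

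Next, put $\psi(t)=\mathbb EG(z_t,p_t)$. Since $G$ is separable and convex in its first argument, Lemma 2.1 gives
$$\mathcal LG(\cdot,p)(z)\leqslant G(y(z),p)-G(z,p)\leqslant\tfrac12\|\hat F(z)-p\|^2-G(z,p).$$
The gradient of $G(z,\cdot)$ at $p$ is $-h(z)+B(\hat F(z))-B(p)$. Write $p'$ for the constant derivative of $p_t$. Then (4.3) implies
$$\psi'(t)\leqslant-\psi(t)-\langle p',\bar z_t'\rangle+\|p'\|\delta+\tfrac12\delta^2. \tag{4.4}$$
By Lemma 3.2, we have $\tau\|p'\|\leqslant5s\Lambda$ and
$$\int_0^\tau\langle p',\bar z_t'\rangle\,dt=\frac{D-\operatorname{Cov}(f_\tau,z_\tau)}\tau\geqslant\frac D\tau-2b\Lambda^2.$$
Multiply (4.4) by $e^{t-\tau}$ and integrate. As $0\leqslant1-e^{t-\tau}\leqslant\tau$ and $\|\bar z_t'\|\leqslant\Lambda$, we get
$$\psi(\tau)\leqslant e^{-\tau}\Gamma(x)-\frac D\tau+(2b+5s\tau)\Lambda^2+5s\Lambda\delta+\frac\tau2\delta^2.$$
The term $-D/\tau$ absorbs every other occurrence of $D$, because
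$$5s\Lambda\delta\leqslant\frac D{2\tau}+Cs^3\Lambda^2,\qquad\frac\tau2\delta^2\leqslant sD+Cs^3\Lambda^2\leqslant\frac D{2\tau}+Cs^3\Lambda^2.$$

Finally, apply (2.4) with $g=p_\tau=\bar f_\tau$ and $g'=f_\tau$, and use Lemma 3.2(i). This gives
$$\mathbb E\Gamma(z_\tau)\leqslant\psi(\tau)+\operatorname{Cov}(f_\tau,z_\tau)+\tfrac12\operatorname{Var}f_\tau\leqslant e^{-\tau}\Gamma(x)+C(s^3+s\tau)\Lambda^2.$$
Here $s^3=c_1^2\tau$, $s\leqslant c_1$ and $\Lambda^2\leqslant32\Gamma(x)$. For a sufficiently small absolute $c_1$, we conclude that
$$\mathbb E\Gamma(z_\tau)\leqslant e^{-\tau/2}\Gamma(x).$$

Iterate this inequality by the Markov property, and apply Lemma 3.2 on each interval $[j\tau,(j+1)\tau]$. We obtain $\mathbb E\|h(z_t)\|^2\leqslant Ce^{-t/2}\Gamma(x^0)$, so Lemma 3.3 gives (4.2). The right side of (4.2) is summable in $k$, which implies almost sure convergence. $\square$

When one of the two nonlinearities is absent, a weaker condition is enough.

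THEOREM 4.2. *Let Assumption 2.1 hold, and suppose that either*

(a) *$\varphi_i=\frac\mu2\|\cdot\|^2$ for all $i\in I$, or*

(b) *$F$ is affine.*

*Then Theorem 4.1 remains true with (4.1) replaced by*
$$\theta\beta L\leqslant c\mu^2. \tag{4.5}$$

*Proof.* (a) Here $h(x)=-x-\hat F(x)$. Let $s$ be a small absolute constant and let $\tau=s/L$. We take $c\leqslant s$, so that $b\leqslant s$. In place of $\Gamma$ we use $\|W\|^2$, where
$$W(x)=\frac1\tau\int_0^\tau P_th(x)\,dt.$$
Let $z_0=x$, and apply Lemma 3.2 on $[0,2\tau]$. Part (iii) gives
$$(1-16s-10\sqrt{2s})\Lambda\leqslant\|W(x)\|\leqslant\Lambda.$$
We fix $s\leqslant1/800$ so small that this implies $e^{8s}\Lambda^2\leqslant\frac98\|W(x)\|^2$.

For $t\leqslant\tau$, put $m(t)=\mathbb EW(z_t)=(\bar z_{t+\tau}-\bar z_t)/\tau$. Then $\|m(t)\|\leqslant\Lambda$, and Lemma 3.1(ii) gives
$$\Big\|m'(t)+m(t)+\frac{\bar f_{t+\tau}-\bar f_t}\tau\Big\|\leqslant\frac{2b\Lambda}\tau.$$
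Applying monotonicity to independent copies of $z_{t+\tau}$ and $z_t$, we find
$$\langle\bar f_{t+\tau}-\bar f_t,\bar z_{t+\tau}-\bar z_t\rangle\geqslant-\operatorname{Cov}(f_{t+\tau},z_{t+\tau})-\operatorname{Cov}(f_t,z_t)\geqslant-6b\tau\Lambda^2.$$
Thus $(\|m\|^2)'\leqslant-2\|m\|^2+16b\Lambda^2/\tau$, and so
$$\|m(\tau)\|^2\leqslant e^{-2\tau}\|W(x)\|^2+16b\Lambda^2.$$
Since $h=y-\mathrm{id}$ and $\frac12y$ is dominated, (3.2) and (3.3) give
$$\operatorname{Var}W(z_\tau)\leqslant\theta\tau e^{8s}(1+2\sqrt{\beta L})^2\Lambda^2\leqslant\tau e^{8s}(1+2\sqrt{bL})^2\Lambda^2.$$
Adding the last two estimates and using $bL\leqslant c$, we get
$$\mathbb E\|W(z_\tau)\|^2\leqslant\Big(e^{-2\tau}+\frac{9\tau}8\Big[\frac{16c}s+(1+2\sqrt c)^2\Big]\Big)\|W(x)\|^2.$$
For small $c$, the factor is at most $e^{-2\tau}+\frac54\tau\leqslant e^{-\tau/2}$. Since $\|W(x)\|$ is comparable to $\Lambda$, iteration gives $\mathbb E\|h(z_t)\|^2\leqslant Ce^{-t/2}\Gamma(x^0)$. Lemma 3.3 applies.

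(b) Let $J$ be the linear part of $F$, and write $h=h(x)$. Apply (2.4) at the point $x+\theta h^{(i)}$, with $g=F(x)$ and $g'=F(x)+\theta Jh^{(i)}$. Summing over $i$ and using (2.3), we obtain
$$\mathcal L\Gamma(x)\leqslant-\Gamma(x)+G(y(x),F(x))+\langle x-B(F(x)),Jh\rangle+\big(b+\tfrac12bL\big)\|h\|^2.$$
By Lemma 3.1(ii), the second term is at most $\frac12b^2\|h\|^2$. The third is at most $-\langle h,Jh\rangle+bL\|h\|^2\leqslant bL\|h\|^2$. Hence
$$\mathcal L\Gamma\leqslant-\Gamma+3bL\|h\|^2\leqslant-\tfrac12\Gamma\quad\text{if }bL\leqslant1/48.$$
Lemmas 3.1(iii) and 3.3 complete the proof. $\square$

The next corollary covers agents who react to a common, possibly asymmetric, price or congestion map.

COROLLARY 4.1. *Let Assumption 2.1(i) hold. Let $\Phi$ be a monotone $L$-Lipschitz map on a Hilbert space $H_0$, with $L\geqslant\mu$. Let $A_i:H_i\to H_0$ be linear with $\|A_i\|\leqslant1$, and put*
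$$F_i(x)=A_i^*\,\Phi\Big(\frac1N\sum_jA_jx_j\Big).$$
*If $N\geqslant C(L/\mu)^{5/2}$, then (4.2) holds with $\theta=1$.*

*Proof.* The map $F$ is monotone and satisfies (2.2) with $\beta_{ij}=L/N$. Apply Theorem 4.1. $\square$

REMARK 4.1. The system in [5] contains kernels $\eta_i$ and bifunctions $b_i$. There $\eta_i$ is additive, affine in its second argument, Lipschitz and strongly monotone. Hence $\eta_i(u,v)=E_i(u-v)$ for an invertible bounded linear operator $E_i$. Also $b_i$ is bilinear, since $b_i(u,\cdot)$ and $-b_i(u,\cdot)=b_i(-u,\cdot)$ are both convex and vanish at $0$.

In the variables $E_ix_i$, that system is therefore an equation $R(x)=0$, and its algorithm is $x\mapsto x-\rho R(x)$. If $R$ is $\mu$-strongly monotone, the random serial version is Algorithm 3.1 in case (a), with $F=R-\mu\,\mathrm{id}$, $\sigma=0$ and $\theta=\rho\mu$. Theorem 4.2 allows the step $\rho=\min\{1/\mu,\ c\mu/(\beta L)\}$. The parallel version needs $\rho<2\mu/(\mu^2+L^2)$ already for a skew linear $F$ of norm $L$.

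## 5. Sharpness of the conditions

We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. Linear examples show that (4.5) is sharp and that the random order matters.

PROPOSITION 5.1. *Let $\varphi_j=\frac\mu2\|\cdot\|^2$ for all $j$, and let $\sigma\in\{0,1\}$.*

(i) *If $\beta\leqslant L$ and $\theta\beta L\geqslant4\mu^2$, there is a linear system satisfying Assumption 2.1 for which $\mathbb E\|x^k\|^2\to\infty$ whenever $x^0\ne0$.*

(ii) *For all large $N$, there is a linear system satisfying Assumption 2.1, with $L=3\pi\mu/2$ and $\beta=L/N$, on which parallel and cyclic updating with $\theta=1$ both have unbounded orbits.*

*Proof.* In both examples $F_j$ does not depend on $x_j$, so $y(x)=-F(x)$.

(i) Take a power of two $n\in(L/2\beta,L/\beta]$ and a Hadamard matrix $Q$ of order $n$. On $\mathbb R^n\times\mathbb R^n$, with $N=2n$ scalar components, let $F(u,v)=\beta(Qv,-Q^{\mathsf T}u)$. Then $\langle F(x),x\rangle=0$ and $\|F(x)\|^2=n\beta^2\|x\|^2$. Each step multiplies $\mathbb E\|x^k\|^2$ by $1+\frac\theta N(\theta+\theta n\beta^2-2)>1$.

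(ii) Let $H_j=\mathbb C$ and $F_j(x)=\frac{\mathrm iL}N\sum_{l\ne j}x_l$. This map is skew. Parallel updating multiplies constant vectors by $-\mathrm iL(N-1)/N$, which has modulus greater than $1$.

Under cyclic updating, the successive new values are $e^{\lambda k/N}$, for suitable initial data, provided that
$$1+\frac{\mathrm iL}N\sum_{l=1}^{N-1}e^{-\lambda l/N}=0.$$
The left side converges locally uniformly to $1+\mathrm iL(1-e^{-\lambda})/\lambda$. For $L=3\pi/2$, this limit vanishes at $\lambda=a-\mathrm iL$, where $a>0$ solves $ae^a=L$. By Hurwitz's theorem, there is a root with positive real part for all large $N$. $\square$

By Theorem 4.2, an example showing that (1.1) is sharp must have a nonlinear coupling and convex terms other than $\frac\mu2\|\cdot\|^2$.

THEOREM 5.1. *There is an absolute constant $C$ with the following property. Suppose that $L\geqslant C\mu$ and $\beta^2L^3\geqslant C\mu^5$. Let $\theta=1$, $\sigma\in\{0,1\}$ and $T>0$. For all sufficiently large $N$, there are a system satisfying Assumption 2.1 and a point $x^0\ne x^*$ in $\operatorname{dom}\varphi$ such that, with probability at least $\frac12$,*
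$$\|x^k-x^*\|^2\geqslant\frac{\Gamma(x^0)}{C\mu},\quad\forall k\leqslant TN.$$
*The spaces are finite-dimensional, $F$ is smooth, and each $\varphi_j$ is $\frac\mu2\|\cdot\|^2$ plus the indicator of a compact convex set.*

The responses will travel around a long closed curve that has a small, fast winding. The current phase can be read from an average whose gradient nearly vanishes on the curve. A convex function can then push along the fast winding, and the constraint turns that push into sustained motion.

*Proof.* Let $n$ be a large perfect square, and put $M=n^{3/2}$ and $\alpha=n/M$. We construct systems with
$$\beta_{jl}=\frac{Cn}N\quad(j\ne l),\qquad\beta_{jj}=\frac{Cn}N+\frac CM. \tag{5.1}$$
This suffices, on choosing $n$ comparable to $L/C$ and $N\geqslant nM$.

Let $\Omega=\{n+1,\dots,2n\}$. Each $H_j$ is $E=\mathbb C^{n+1}$, with norm $|\cdot|$ and coordinates indexed by $\Omega\cup\{M\}$. Let $R_t$ multiply the coordinate $z_\omega$ by $e^{\mathrm i\omega t}$. Define $a\in E$ and a closed curve $v$ by
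$$a_{n+l}=\sqrt{\frac2{n+1}}\,\sin\frac{\pi l}{n+1}\quad(1\leqslant l\leqslant n),\qquad a_M=\alpha,\qquad v(t)=R_ta.$$
Then $\sum_\Omega a_\omega^2=1$, $1\leqslant|v(t)|\leqslant2$ and $|v'(t)|\leqslant3n$. Let $X$ be the convex hull of the curve. Let $\varphi_j$ be $\frac12|\cdot|^2$ plus the indicator of $X$, so that $B_j(g)=\operatorname{proj}_X(-g)$.

*Step 1. A semiconvex function.* Fix a smooth function $\varrho$ with compact support in $(0,\infty)$ such that $\varrho(t)=1/t$ near $t=1$. Put
$$\xi(z)=\varrho\Big(\sum_{\omega\in\Omega}|z_\omega|^2\Big)\sum_{\omega=n+1}^{2n-1}z_{\omega+1}\bar z_\omega.$$
The derivatives of $\xi$ of order at most three have operator norms at most $C$, and $\xi(R_tz)=e^{\mathrm it}\xi(z)$.

Near $a$, the function $\xi$ is the Rayleigh quotient of the shift $S$ on $\mathbb C^\Omega$. The unit vector $\tilde a=(a_\omega)_{\omega\in\Omega}$ satisfies $|S\tilde a-\tilde a|+|S^*\tilde a-\tilde a|\leqslant C/n$. The derivative of the quotient at $\tilde a$ has norm at most $|S\tilde a-\xi(a)\tilde a|+|S^*\tilde a-\overline{\xi(a)}\tilde a|$. Hence
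$$\xi(a)=1+O(1/n),\qquad|\nabla\xi(v(t))|\leqslant C/n, \tag{5.2}$$
where $|\nabla\xi|^2=|\nabla\operatorname{Re}\xi|^2+|\nabla\operatorname{Im}\xi|^2$. For $x\in E^N$, define
$$\Sigma(x)=(m,p,q)=\frac1N\sum_j\Pi(x_j),\qquad\Pi(z)=\big(z,\ \xi(z),\ |\nabla\xi(z)|^2\big).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\zeta\in\mathbb C$, put $g(\zeta)=\zeta\chi(|\zeta|^2/K)$, where the absolute constant $K\geqslant4$ is so large that $\|D^2g\|\leqslant\frac14$. Given $r>0$ and $\gamma\in\mathbb C$ with $|\gamma|=1$, set
$$\Psi(p,q)=\gamma\,\chi(Mq)\big(1-\chi(16|p|^2)\big)\Big(\frac p{|p|}\Big)^M,$$
$$\Theta(m,p,q)=\tfrac14|\zeta|^2-\langle g(\zeta),\Psi(p,q)\rangle,\qquad\text{where }\zeta=m_M/r.$$
We have $|\Psi|\leqslant1$, $\|D\Psi\|\leqslant CM$ and $\|D^2\Psi\|\leqslant CM^2$.

Differentiate along a line $x+tw$ with $\|w\|^2=N$. By the Cauchy–Schwarz inequality,
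$$|p'|+|q'|\leqslant C\sqrt q,\qquad|p''|+|q''|\leqslant C,\qquad\zeta''=0.$$
Since $\Psi$ vanishes for $q\geqslant2/M$, it follows that $|\Psi'|\leqslant C\sqrt M$ and $|\Psi''|\leqslant CM$ everywhere on the line. Therefore
$$\Theta''\geqslant\tfrac12|\zeta'|^2-\tfrac14|\zeta'|^2-C\sqrt M|\zeta'|-CM\geqslant-C_0M,$$
where $C_0$ does not depend on $n,N,r,\gamma$. In other words,
$$x\mapsto N\Theta(\Sigma(x))+\tfrac12C_0M\|x\|^2\quad\text{is convex}. \tag{5.3}$$
We put $d=20C_0/M$.

*Step 2. Projections onto $X$.* Define $u\in E$ by
$$u_\omega=a_\omega\Big(9+\frac{10\,\mathrm i}\omega\Big)\quad(\omega\in\Omega),\qquad u_M=-\frac{10\,\mathrm i}n.$$
Since $\alpha M=n$, we have $\langle u-a,v'(0)\rangle=10-10=0$. We claim that
$$\text{if }|\eta|\leqslant2d,\text{ then }\operatorname{proj}_X(u+\eta)=v(t)\text{ for some }|t|\leqslant6d/n. \tag{5.4}$$

Let $|w-(u-a)|\leqslant4d$, and put $\ell(t)=\langle w,v(t)\rangle$. The $\Omega$-part of $w$ is $8\tilde a+O(1/n)$, and $w_M=-\alpha+O(1/n)$. Hence
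$$\ell(t)=8\sum_\Omega a_\omega^2\cos\omega t+O(1/n),\qquad\ell''(t)\leqslant-8\sum_\Omega a_\omega^2\omega^2\cos\omega t+n^2+O(M).$$
For $|t|\leqslant1/(2n)$, all these cosines exceed $\frac12$, so $\ell''(t)\leqslant-2n^2$.

Now let $1/(2n)\leqslant|t|\leqslant\pi$. We have $a_\omega^2\geqslant c/n$ on a block of $n'\geqslant n/3$ consecutive frequencies. The average of $e^{\mathrm i\omega t}$ over that block has modulus
$$\Big|\frac{\sin(n't/2)}{n'\sin(t/2)}\Big|\leqslant1-c,$$
because $n'|t|\geqslant1/6$. Thus $\sum_\Omega a_\omega^2(1-\cos\omega t)\geqslant c$, and $\ell(t)<\ell(0)$ for large $n$.

It follows that $\ell$ has a unique maximizer $t_w$ modulo $2\pi$, with $|t_w|\leqslant|\ell'(0)|/(2n^2)\leqslant6d/n$. So $v(t_w)$ is the only maximizer of $\langle w,\cdot\rangle$ on $X$. For $w=u-a$ we have $t_w=0$, which shows that $\operatorname{proj}_Xu=a$. The point $z=\operatorname{proj}_X(u+\eta)$ is then within $2d$ of $a$, and it maximizes $\langle w,\cdot\rangle$ on $X$ for $w=u+\eta-z$. This proves (5.4).

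*Step 3. A rotating distribution.* Consider one component driven by a Poisson clock of rate $1$ on the whole real line. At a ring at time $t$, its value $Z\in X$ is replaced by the unique solution $Y$ of
$$Y=\operatorname{proj}_X\big(R_tu-d[(1-\sigma)Z+\sigma Y]\big). \tag{5.5}$$
The map $Z\mapsto Y$ is a $d$-contraction of $X$. Iterating from the remote past therefore defines a unique process $(Z_t)_{t\in\mathbb R}$ in $X$. Since $X$ is invariant under $R_t$, the law of $R_{-t}Z_t$ does not depend on $t$. By (5.4), each response has the form $v(t+t')$ with $|t'|\leqslant6d/n$. In particular, $Z_t$ lies on the curve.

Suppose that a continuous function $\psi$ satisfies $\psi(R_tz)=e^{\mathrm i\nu t}\psi(z)$. Differentiating $\mathbb E\psi(Z_t)$ at $t=0$ gives
$$(1+\mathrm i\nu)\,\mathbb E\psi(Z_0)=\mathbb E\psi(Y_0),$$
where $Y_0$ is the response to $Z_0$ at time $0$. Apply this to the coordinates and to $\xi$, and use (5.2). We obtain
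$$\Sigma^\circ(t):=\mathbb E\Pi(Z_t)=(R_tm^\circ,\ e^{\mathrm it}p^\circ,\ q^\circ),$$
where, for large $n$,
$$m_\omega^\circ=\frac{a_\omega(1+O(d))}{1+\mathrm i\omega}\quad(\omega\in\Omega),\qquad m_M^\circ=\frac{\alpha(1+O(1/n))}{1+\mathrm iM},$$
$$|m_M^\circ|\leqslant\frac\alpha M,\qquad|p^\circ|>\frac12,\qquad q^\circ\leqslant\frac C{n^2}<\frac1M.$$

*Step 4. The coupling map.* For $\omega\in\Omega$, put
$$A_\omega=-\frac{u_\omega}{m_\omega^\circ}=\Big(1-\mathrm i\Big(9\omega+\frac{10}\omega\Big)\Big)(1+O(d)).$$
Since $nd\to0$, we have $\operatorname{Re}A_\omega\geqslant0$ and $|A_\omega|\leqslant Cn$ for large $n$. Next, define real numbers $\lambda,\lambda'$ by
$$\lambda+\mathrm i\lambda'=\frac{u_M}{m_M^\circ}=10n(1+O(1/n)),$$
and put $A_M=-\mathrm i\lambda'$. The diagonal operator $A$ with these entries is monotone, and $\|A\|\leqslant Cn$.

In Step 1, take $r=|m_M^\circ|$, and choose $\gamma$ so that $\Psi(p^\circ,q^\circ)=m_M^\circ/r$. Then
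$$0<\lambda r^2\leqslant|u_M|\,r\leqslant10/M^2. \tag{5.6}$$
Define $F_j(x)=\Xi(x_j,\Sigma(x))$, where, for $\Sigma=(m,p,q)$,
$$\Xi(z,\Sigma)=Am+2\lambda r^2\,D\Pi(z)^*\nabla\Theta(\Sigma)+dz.$$
The map $x\mapsto(Am)_{j\in I}$ is monotone. The remaining part of $F$ is the gradient of $2\lambda r^2N\Theta(\Sigma(x))+\frac d2\|x\|^2$, which is convex by (5.3) and (5.6). Hence $F$ is monotone.

We have $|\nabla_{p,q}\Theta|\leqslant CM$. Also $\|D^2\Theta\|\leqslant C(r^{-2}+M^2)\leqslant Cr^{-2}$, because $r\leqslant1/M$. The first component of $\Pi$ is linear, and the first two derivatives of $\Pi$ are bounded by $C$. By (5.6), $\Xi$ is therefore $(C/M)$-Lipschitz in $z$ and $Cn$-Lipschitz in $\Sigma$. This proves (5.1).

Since $\Psi$ vanishes near $p=0$, we have $F(0)=0$. The origin belongs to $X$, as it is the mean of the curve. Thus $x^*=0$.

At the point $\Sigma^\circ(t)$, we have $\Psi=\zeta$ and $|\zeta|=1$. Hence $\langle\zeta,\Psi(\cdot,\cdot)\rangle$ is maximal there, and $\nabla_{p,q}\Theta=0$. The gradient of $\Theta$ in $m_M$ is $-\zeta/(2r)$. By the choice of $A$ and $\lambda$,
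$$\Xi(z,\Sigma^\circ(t))=-R_tu+dz,\quad\forall z\in E. \tag{5.7}$$
So (5.5) is the auxiliary problem (3.1) with the average $\Sigma$ replaced by $\Sigma^\circ(t)$.

*Step 5. Finitely many components.* Keep $n$ fixed, and let $Z^1,\dots,Z^N$ be independent copies of $Z$. Start the process $z_t$ of Section 3 at $(Z_0^1,\dots,Z_0^N)$, and use the same clocks for $t>0$. Below, $C_n$ depends only on $n$.

Changing one component within $X$ changes $\Sigma$ by at most $C/N$. By (5.7) and the Lipschitz bounds for $\Xi$, the discrepancy in component $j$ just after it rings at time $t$ is at most
$$C_n\Big(|z_{t-,j}-Z_{t-}^j|+|\Sigma(z_{t-})-\Sigma^\circ(t)|+\frac1N\Big).$$
By independence, $\mathbb E|\Sigma(Z_t^1,\dots,Z_t^N)-\Sigma^\circ(t)|\leqslant CN^{-1/2}$. Put
$$\delta(t)=\frac1N\sum_j\mathbb E\sup_{0\leqslant t'\leqslant t}|z_{t',j}-Z_{t'}^j|.$$
Bounding each supremum by the sum over all rings, we get
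$$\delta(t)\leqslant C_n\int_0^t\big(\delta(t')+N^{-1/2}\big)\,dt'.$$
By Gronwall's inequality, $\delta(2T)\to0$ as $N\to\infty$.

Since $|Z_t^j|\geqslant1$, it follows that, with probability tending to one, $\|z_t\|^2\geqslant N/2$ for all $t\leqslant2T$. With probability tending to one, there are also at least $TN$ rings in $[0,2T]$.

Finally, $\Sigma(z_0)\to\Sigma^\circ(0)$ in probability. By (5.7), with probability tending to one we have $|F_j(z_0)|\leqslant C$ for all $j$, and hence $\Gamma(z_0)\leqslant CN$. The rings after time $0$ are independent of $z_0$. Fixing a suitable value $x^0$ of $z_0$ completes the proof. $\square$

REMARK 5.1. Theorem 5.1 excludes (4.2), and every other rate per $N$ steps that is uniform in $N$. It does not exclude slower convergence for a fixed $N$. In its example, the diagonal constants $\beta_{jj}$ are much larger than the others. For the subclass $\beta_{ij}=L/N$ with $\theta=1$, Theorem 4.1 and Proposition 5.1 place the critical ratio $L/\mu$ between the orders $N^{2/5}$ and $N^{1/2}$. In the two cases of Theorem 4.2 it has order $N^{1/2}$; in general its order remains open.
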